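# Many equilibria from one

Claude

*Autonomous unpublished manuscript*

**A sharp count for finite causal value quotients with bounded fibres**

Research preprint

## Abstract

A finite loopless mechanism system is simple if each point intervention has a unique solution. Merging values within its coordinates can create spurious equilibria even when every mechanism descends. We determine how many, up to an asymptotically exact bound. Suppose there are $n$ coordinates, all dependencies between distinct coordinates are allowed, each coordinate has at most $m$ coarse values, and each coarse value merges at most $k\ge2$ fine values. Write $n=(r-1)k+s$ with $1\le s\le k$. Then the coarse system has at most
$$\frac{1}{k^{r-1}s}\binom nr\,m^{n-r}$$
equilibria. For fixed $n$ and $k$ this bound is asymptotically attained as $m\to\infty$, and $m^{n-r}$ equilibria occur for every $m$. For three coordinates and $k=2$, the maximum is exactly $\lfloor(3m-1)/2\rfloor$. For $k=2$ on any fixed symmetric dependency graph, the maximum has order $m^\mu$, where $\mu$ is the matching number. The proofs combine a weighted count of interventions, hat-guessing strategies inside the fibres, and hypergraph matchings.

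**Keywords.** Causal abstraction; cyclic structural equations; spurious equilibria; value quotient; hat guessing; hypergraph matching.

## 1 Question, motivation and contribution

A coarse description can report several equilibria for a system that has one. Each extra equilibrium is a set of fine states that the mechanisms preserve, but in which they never hold simultaneously. This paper asks how many such equilibria can appear when each coarse value conceals only a bounded number of fine values.

### 1.1 The counting question

Autio [1] classified the pairs of a dependency graph and a value quotient that always preserve simplicity: the partially merged coordinates must induce an acyclic graph. When they contain a cycle, his construction produces one fine equilibrium and two coarse ones. The criterion leaves open how large the error can be. It also treats a merge of two values and a merge of a thousand alike.

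The size of a merge turns out to control the error. Above a coarse equilibrium, a fine equation can fail only in its concealed part, so it holds at a fraction at least $1/k$ of the fine states. A state that satisfies many equations solves many interventions. In a simple system no intervention has two solutions, so the coarse equilibria compete for a limited supply of interventions. Our main theorem says that, for large coarse alphabets on the complete graph, this competition is the only obstruction to leading order.

### 1.2 What is known, and what is new

Simple models are due to Bongers et al. [2]. Steggles [3] already allows a coarse point attractor to conceal a fine cycle. Disjoint copies of the example in [1] give $2^{\lfloor n/2\rfloor}$ coarse equilibria on $n$ coordinates with $k=2$. In the other direction, the feedback bound for fixed points [4, 5] gives at most $m^{n-1}$ on the complete loopless graph. That bound uses neither the fine system nor $k$. We know of no earlier result that closes the gap.

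Several ingredients come from hat guessing. Averaging the number of correct guesses, and guessing a modular sum within a block, are standard [6, 7]. We use the form of the block strategy for unequal numbers of colours, due to Kokhas and Latyshev [8]. Our exponent $n-\lceil n/k\rceil$ is the number of wrong guesses that $n$ players can guarantee with $k$ colours. Gadouleau [9] studies this quantity under the name instability and relates it to fixed-point counts. The Tutte–Berge step in Section 5 follows Butler et al. [7]. Those results concern a single strategy. Here every coarse equilibrium carries its own strategy, and together the strategies must give every intervention exactly one solution.

Two further tools are borrowed. The cycle with one reversal in Section 3.3 is the device of [1, §3.2]. The matching in Section 3.4 comes from the Pippenger–Spencer theorem in Kahn's form [10, 11].

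The contribution is the count with its leading constant (Theorem 3.1), together with the constructions that attain it. Sections 4 and 5 derive an exact three-coordinate formula, growth rates, and versions for symmetric graphs and unequal fibres.

## 2 Finite mechanisms, faces and bounded fibres

Let $V=\{1,\dots,n\}$ and let $D$ be a loopless directed graph on $V$. For each $i$, let $q_i:X_i\twoheadrightarrow Y_i$ be a surjection of finite nonempty sets. Write $X$, $Y$ and $q$ for the products. A system $F:X\to X$ *respects* $D$ if $F_i$ depends only on the coordinates $j$ with $j\to i$. In particular, $F_i$ never depends on $x_i$. The system *descends* to $G:Y\to Y$ if
$$q_iF_i=G_iq\qquad(i\in V).\tag{1}$$

It is convenient to name an intervention by the coordinates it leaves free. A *face* is a pair $(U,b)$ with $U\subseteq V$ and clamp $b\in X_{V\setminus U}$. Put
$$\operatorname{Sat}(x)=\{i:F_i(x)=x_i\}.$$
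A *solution* of $(U,b)$ is a state $x$ with $x_{V\setminus U}=b$ and $U\subseteq\operatorname{Sat}(x)$. The system $F$ is *simple* if every face has exactly one solution. An *equilibrium* is a fixed point.

If $F$ is simple, exactly one equilibrium of $G$ is the image of an equilibrium of $F$. The others are *spurious*.

**Definition 2.1.** The map $q$ has *type* $(m,k)$ if, for each $i$, we have $|Y_i|\le m$ and every fibre of $q_i$ has at most $k$ elements. Let $E_D(m,k)$ be the maximum of $|\operatorname{Fix}(G)|$ over all $q$ of type $(m,k)$ and all simple $D$-respecting $F$ satisfying (1). Write $E_n(m,k)$ when $D$ is the complete loopless digraph on $n$ vertices.

Placing two simple systems on disjoint sets of coordinates gives a simple system, and the numbers of coarse equilibria multiply. Hence
$$E_{n+n'}(m,k)\ge E_n(m,k)\,E_{n'}(m,k).\tag{2}$$

## 3 The counting theorem

**Theorem 3.1.** *Let $n\ge1$ and $k\ge2$. Write $n=(r-1)k+s$ with $1\le s\le k$, so that $r=\lceil n/k\rceil$, and put*
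$$c_{n,k}=\frac{1}{k^{r-1}s}\binom nr .$$

*(i) For every $m\ge1$,*
$$m^{n-r}\le E_n(m,k)\le c_{n,k}\,m^{n-r}.$$

*(ii) For fixed $n$ and $k$, as $m\to\infty$,*
$$E_n(m,k)=(c_{n,k}+o(1))\,m^{n-r}.$$

The upper bound allows fibres of different sizes. The constructions use exactly $m$ coarse values at each coordinate, with every fibre of size $k$.

If $n\le k$, then $c_{n,k}=1$ and (i) is an equality. If $n>k$, then $c_{n,k}>1$, and for large $m$ the independent blocks used in (i) are not optimal. For example, with $k=2$ and $m\to\infty$, four coordinates admit about $\tfrac32m^2$ coarse equilibria and six admit about $\tfrac52m^3$.

### 3.1 Upper bound: charge coarse equilibria to fine faces

**Lemma 3.2.** *Let $F$ be simple and descend to $G$ through a map of type $(m,k)$. For each $y\in\operatorname{Fix}(G)$ there is a random set $T_y\subseteq V$ with $\mathbb E|T_y|=n/k$, such that*
$$\sum_{y\in\operatorname{Fix}(G)}\mathbb E\binom{|T_y|}{j}\le\binom nj\frac{m^{n-j}}{k^j}\qquad(0\le j\le n).\tag{3}$$

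*Proof.* Fix $y\in\operatorname{Fix}(G)$. Put $\ell_i=|q_i^{-1}(y_i)|\le k$ and choose $x$ uniformly from $q^{-1}(y)$. By (1), $F_i(x)$ lies in $q_i^{-1}(y_i)$. It does not depend on $x_i$, so
$$\Pr[i\in\operatorname{Sat}(x)]=1/\ell_i.\tag{4}$$
Form $T_y$ by keeping each $i\in\operatorname{Sat}(x)$ independently with probability $\ell_i/k$. Then $\Pr[i\in T_y]=1/k$, which gives the expectation. Moreover, for every $U\subseteq V$,
$$k^{|U|}\Pr[U\subseteq T_y]=\Pr[U\subseteq\operatorname{Sat}(x)]\prod_{i\in U}\ell_i.\tag{5}$$

Now give each $a\in X_i$ the weight $w_i(a)=1/|q_i^{-1}(q_i(a))|$. The weights on $X_i$ sum to $|Y_i|$. By simplicity, $x\mapsto x_{V\setminus U}$ is a bijection from $\{x:U\subseteq\operatorname{Sat}(x)\}$ onto $X_{V\setminus U}$. Therefore
$$\sum_{x:\,U\subseteq\operatorname{Sat}(x)}\ \prod_{i\notin U}w_i(x_i)=\prod_{i\notin U}|Y_i|\le m^{n-|U|}.$$
The states above a coarse equilibrium $y$ contribute exactly the right side of (5) to this sum. Thus
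$$\sum_{y\in\operatorname{Fix}(G)}\Pr[U\subseteq T_y]\le m^{n-|U|}/k^{|U|}.$$
Summing over all $U$ of size $j$ gives (3). □

*Proof of the upper bound in (i).* Every integer $N\ge0$ satisfies $\binom Nr\ge N-r+1$. Hence
$$\mathbb E\binom{|T_y|}{r}\ge\frac nk-r+1=\frac sk.\tag{6}$$
Taking $j=r$ in (3) gives $|\operatorname{Fix}(G)|\cdot s/k\le\binom nr m^{n-r}/k^r$. □

### 3.2 Lower bound: a sum code on each block

**Lemma 3.3.** *If $n\le k$, then $E_n(m,k)\ge m^{n-1}$ for every $m\ge1$.*

*Proof.* Take $X_i=\mathbb Z_m\times\mathbb Z_k$ and let $q_i$ be the first projection. We call the second component *hidden*. Order $\mathbb Z_k$ as $0<1<\dots<k-1$.

For each $y\in\mathbb Z_m^n$ with zero sum, we define equations in the hidden variables $h\in\mathbb Z_k^n$. Put
$$N=\{j:y_j\ne0\},\qquad Z=V\setminus N,\qquad\sigma=\sum_{j\in N}h_j.$$
For $j\in N$, let $a_j=|N\cap\{1,\dots,j\}|$, and let $\theta_j$ be the $a_j$-th smallest element of
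$$\mathbb Z_k\setminus\{h_i:i\in Z,\ i<j\}.$$
It exists because at most $j-a_j$ elements have been removed and $j\le k$. The equations are
$$h_i=\sigma\quad(i\in Z),\qquad\qquad\sigma=\theta_j\quad(j\in N).$$
Each equation determines its own variable from the others. Write equation $i$ as $h_i=g_i^y(h)$, where $g_i^y$ does not depend on $h_i$. These equations have two properties.

(a) *If $i<j$ and $j\in N$, equations $i$ and $j$ cannot both hold.* If $i\in Z$, then $\theta_j\ne h_i$ by definition. If $i\in N$, then $\theta_j$ has a larger rank than $\theta_i$, within a subset of the set defining $\theta_i$. Hence $\theta_j>\theta_i$.

(b) *If $U\ne\varnothing$ and $U\setminus\{\min U\}\subseteq Z$, the equations in $U$ have exactly one solution for every hidden clamp.* If $j=\min U$ lies in $N$, then $\theta_j$ depends only on clamped variables, so equation $j$ determines $h_j$. Whether or not $\min U\in N$, the sum $\sigma$ is now determined. The remaining variables in $U$ must equal $\sigma$.

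For a state with coarse part $y'$ and hidden part $h$, define
$$F_i(y',h)=(y_i,\ g_i^y(h)),$$
where $y$ is the unique zero-sum word agreeing with $y'$ outside $i$. There is no self-dependence. The system descends to $G_i(y')=-\sum_{j\ne i}y'_j$, which has $m^{n-1}$ equilibria.

Consider a face with $U\ne\varnothing$. Any solution lies above a zero-sum word that extends the coarse clamp. By (a), this word vanishes on $U\setminus\{\min U\}$. There is exactly one such word, and (b) gives exactly one solution above it. So $F$ is simple. □

Split $V$ into $r$ blocks of size at most $k$. Lemma 3.3 and (2) give the lower bound in (i).

### 3.3 Realization: from a packing to a simple system

To reach $c_{n,k}$, we let different equilibria use different block partitions. We allow a separate fibre size $k_i$ at each coordinate, since Section 5 will need it.

A partition $\pi$ of $V$ is *admissible* if $\sum_{i\in K}1/k_i\le1$ for every block $K$. When all $k_i=k$, this says that blocks have at most $k$ elements. A set $U\subseteq V$ is *$\pi$-sparse* if it meets each block at most once.

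Let $R$ be a set of $m-1$ values. A *packing* is a family of pairs $(y,\pi)$, with $y\in R^n$ and $\pi$ admissible, satisfying the following condition. For any two different members $(y,\pi)$ and $(y',\pi')$,
$$\{i:y_i\ne y_i'\}\ \text{ is not sparse for both }\pi\text{ and }\pi'.\tag{7}$$
In particular, the words of different members differ in at least two coordinates.

**Proposition 3.4.** *Let $n\ge2$ and all $k_i\ge2$. A packing with $p$ members yields a simple system on the complete loopless graph with exactly $p+1$ coarse equilibria. Each $Y_i$ has $m$ values, and each fibre of $q_i$ has size $k_i$.*

*Proof.* Put $Y_i=R\cup\{\bot\}$ and $X_i=Y_i\times\mathbb Z_{k_i}$, with $q_i$ the first projection. A fine value is *ordinary* if its coarse part lies in $R$, and *auxiliary* otherwise.

*Hidden equations.* For each block $K$ of an admissible partition $\pi$, choose disjoint half-open arcs $J_i\subseteq\mathbb R/\mathbb Z$ of length $1/k_i$, one for each $i\in K$. The equation of $i\in K$ is
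$$\sum_{j\in K}h_j/k_j\in J_i.$$
Given the other variables, exactly one value of $h_i$ satisfies it. Call this value $g_i^\pi(h)$. Two equations from the same block never hold together.

*Ordinary inputs.* Suppose every $x_j$ with $j\ne i$ is ordinary. At most one member $(y,\pi)$ of the packing has $y_j=q_j(x_j)$ for all $j\ne i$. If there is one, put $F_i(x)=(y_i,g_i^\pi(h))$, where $h$ is the hidden part of $x$. Otherwise put $F_i(x)=(\bot,0)$.

Call a face $(U,b)$, with $U\ne\varnothing$ and $b$ ordinary, *occupied* if it has an entirely ordinary solution. This depends only on the entries just defined.

Such a solution is unique. It lies above the word of some member $(y,\pi)$, and $U$ must be $\pi$-sparse. Two solutions above different words would differ only within $U$, contradicting (7). Above a single word, the equations in $U$ belong to different blocks, so each determines its variable from the clamp.

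*Remaining inputs.* Suppose some $x_j$ with $j\ne i$ is auxiliary. Put
$$A=\{i\}\cup\{j\ne i:x_j\text{ is auxiliary}\}.$$
Let $i^-$ be the predecessor of $i$ in the increasing cyclic order on $A$. Let $\kappa(x_j)$ be $1$ if the hidden part of $x_j$ is $1$, and $0$ otherwise. Define
$$F_i(x)=\begin{cases}(\bot,\,0)&\text{if }(A,x_{V\setminus A})\text{ is not occupied},\\[2pt]\big(\bot,\ \kappa(x_{i^-})\oplus\mathbf 1_{i=\min A}\big)&\text{if it is occupied},\end{cases}\tag{8}$$
where $\oplus$ is addition of bits modulo two. No entry of $F_i$ depends on $x_i$.

*Simplicity.* Consider a face $(U,b)$. Faces with $|U|\le1$ have exactly one solution, so assume $|U|\ge2$.

Suppose first that some clamped value is auxiliary. Then every solution is auxiliary throughout $U$. On states of this kind, the set $A$ is the same for all $i\in U$: it consists of $U$ and the coordinates with auxiliary clamps. The values $x_{V\setminus A}$ are clamped. Thus the equations (8) on $U$ are either all constant, or form part of a cycle with at least one clamped vertex. In both cases there is exactly one solution.

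Suppose instead that $b$ is ordinary. If a solution is auxiliary at one coordinate of $U$, it is auxiliary at all the others. So each solution is either entirely ordinary or auxiliary exactly on $U$. In the latter case $A=U$.

If the face is not occupied, there is no ordinary solution, and the constant equations in (8) give exactly one auxiliary solution. If it is occupied, there is exactly one ordinary solution. The equations (8) then form a cycle of bits with one reversal, which has no solution. Hence $F$ is simple.

*Coarse equilibria.* The coarse part of $F_i(x)$ depends only on $q(x)$, so $F$ descends. A coarse equilibrium with one coordinate $\bot$ has all coordinates $\bot$, and this state is an equilibrium. The equilibria in $R^n$ are exactly the $p$ words of the packing. □

### 3.4 Sharpness: an almost perfect packing

We use the following case of Kahn's extension [11] of the Pippenger–Spencer theorem [10]; see also [12, Theorem 2.4].

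> For every $L$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose a hypergraph has edges of size at most $L$, every vertex lies in at most $\Delta$ edges, and every two distinct vertices lie together in at most $\delta\Delta$ edges. Then its edges can be partitioned into at most $(1+\varepsilon)\Delta$ matchings.

*Proof of (ii).* By (i), we may assume $n>k$. Put $M=m-1=|R|$ and $c=c_{n,k}$. Let $\Pi$ be the set of all partitions of $V$ into $r$ blocks of sizes $k,\dots,k,s$.

Form a hypergraph whose vertices are the pairs $(U,b)$ with $|U|\le r$ and $b\in R^{V\setminus U}$. For $y\in R^n$ and $\pi\in\Pi$, include the edge
$$e(y,\pi)=\{(U,y_{V\setminus U}):U\text{ is }\pi\text{-sparse}\}.$$
Each edge has $(k+1)^{r-1}(s+1)$ vertices, independently of $M$. An edge determines $y$ through $U=\varnothing$, and determines $\pi$ through its sparse pairs. So there are $M^n|\Pi|$ edges.

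Every matching gives a packing. Indeed, if the difference set $U$ of two members were sparse for both partitions, their edges would share the vertex $(U,y_{V\setminus U})$.

Each $\pi\in\Pi$ has $k^{r-1}s$ sparse sets of size $r$. By symmetry, each $r$-set is sparse for exactly $|\Pi|/c$ partitions. A vertex with $|U|=r$ therefore has degree
$$\Delta=|\Pi|M^r/c.$$
Every other vertex has degree at most $|\Pi|M^{r-1}=c\Delta/M$.

If distinct vertices $(U,b)$ and $(U',b')$ lie in a common edge, then $U\ne U'$. Together they determine $y$ outside $U\cap U'$, and $|U\cap U'|\le r-1$. So they too lie in at most $c\Delta/M$ common edges.

Fix $\varepsilon>0$. For large $M$ the quoted theorem applies, and the largest of its matchings has at least
$$\frac{M^n|\Pi|}{(1+\varepsilon)\Delta}=\frac{c\,M^{n-r}}{1+\varepsilon}$$
edges. Proposition 3.4 realizes this packing. Since $M/m\to1$, the upper bound in (i) completes the proof. □

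## 4 The smallest excess and the growth rate

The first case with $c_{n,k}>1$ is $n=3$, $k=2$. It can be solved for every $m$.

**Proposition 4.1.** *For all $m\ge1$, $E_3(m,2)=\lfloor(3m-1)/2\rfloor$.*

*Proof.* Here $r=2$ and $s=1$. Let $y$ be the image of the fine equilibrium. Then $T_y=V$ with positive probability, and $\binom32>3-1$. So (6) is strict for this $y$, and (3) gives $|\operatorname{Fix}(G)|<3m/2$.

For the construction, put $t=\lfloor(m-1)/2\rfloor$. Let $R$ consist of $a_1,\dots,a_t,b_1,\dots,b_t$, together with one further value $d$ if $m-1$ is odd. Read coordinates modulo three. For each coordinate $l$ and each $1\le u\le t$, take the word and partition
$$y_l=a_1,\quad y_{l+1}=a_u,\quad y_{l+2}=b_u,\qquad\pi_l=\{\{l\},\{l+1,l+2\}\}.$$
Two words with the same $l$ differ on the whole block $\{l+1,l+2\}$. Words with indices $l$ and $l+1$ differ on the whole block $\{l+2,l\}$ of $\pi_{l+1}$. If $d$ is present, add $(d,d,d)$ with partition $\pi_1$. It differs from every other word everywhere.

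Thus (7) holds for a family of $\lfloor3(m-1)/2\rfloor$ members. Proposition 3.4 adds one more equilibrium. □

For $m=3$, write $R=\{a,b\}$. The four coarse equilibria are $aab$, $baa$, $aba$ and $\bot\bot\bot$. Each of the first three conceals a reversal on a different pair of coordinates.

We next fix $m$ and $k$ and let the number of coordinates grow.

**Proposition 4.2.** *Let $m,k\ge2$ and put*
$$\beta(m,k)=\Big(\frac{km-1}{k-1}\Big)^{1-1/k}.$$
*Then $E_n(m,k)\le\beta(m,k)^n$ for every $n$. The limit $\gamma(m,k)=\lim_nE_n(m,k)^{1/n}$ exists and satisfies*
$$m^{1-1/k}\le\gamma(m,k)\le\beta(m,k)<m.$$
*For fixed $k$, the ratio $\gamma(m,k)/\beta(m,k)$ tends to $1$ as $m\to\infty$.*

*Proof.* Let $z>0$. Multiply (3) by $(kz)^j$ and sum over $j$. Jensen's inequality gives
$$|\operatorname{Fix}(G)|\,(1+kz)^{n/k}\le\sum_y\mathbb E(1+kz)^{|T_y|}\le(m+z)^n.$$
At $z=(m-1)/(k-1)$, both $1+kz$ and $m+z$ equal $(km-1)/(k-1)$. This proves $E_n\le\beta^n$. The weighted arithmetic–geometric mean inequality gives $\beta<m$.

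By (2) and Fekete's lemma, the limit exists and equals $\sup_nE_n^{1/n}$. Taking $n=k$ gives the lower bound. Taking $n=rk$ in Theorem 3.1(ii) gives, for every $r$,
$$\liminf_{m\to\infty}\frac{\gamma(m,k)}{m^{1-1/k}}\ge\Big(k^{-r}\binom{rk}{r}\Big)^{1/(rk)}.$$
By Stirling's formula, the right side tends to $(k/(k-1))^{1-1/k}$ as $r\to\infty$. This is also the limit of $\beta(m,k)/m^{1-1/k}$. □

Thus, for fixed $m,k\ge2$, the coarse equilibria form an exponentially small fraction of the $m^n$ possible coarse states.

## 5 Sparse graphs and unequal fibres

A graph is *symmetric* if $i\to j$ implies $j\to i$. We then regard it as undirected. Its *matching number* $\mu(D)$ is the largest number of pairwise disjoint edges.

**Theorem 5.1.** *For every symmetric loopless graph $D$ there is a constant $C_D$ such that, for all $m\ge1$,*
$$m^{\mu(D)}\le E_D(m,2)\le C_D\,m^{\mu(D)}.$$

*Proof.* Put the two-coordinate system of Lemma 3.3 on each edge of a maximum matching, and constant mechanisms elsewhere. This gives the lower bound.

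The Tutte–Berge formula [13] supplies a set $S\subseteq V$ with
$$\mu(D)=|S|+\sum_K\lfloor|K|/2\rfloor,$$
where $K$ ranges over the components of $D-S$.

Fix one of the at most $m^{|S|}$ coarse assignments $y_S$, and choose a fine representative $x_S$. The mechanisms in a component $K$ depend only on $x_K$ and $x_S$. With $x_S$ fixed, they form a simple system on $K$. It descends to the coarse mechanisms on $K$ with $y_S$ fixed.

Every equilibrium of $G$ extending $y_S$ restricts to a coarse equilibrium of each such system. By Theorem 3.1(i), the system on $K$ has at most $c_{|K|,2}\,m^{\lfloor|K|/2\rfloor}$ of them. Multiplying proves the upper bound with $C_D=\prod_Kc_{|K|,2}$. □

Now return to the complete graph, and allow each coordinate its own bound on the size of a merge.

**Proposition 5.2.** *Fix positive integers $k_1,\dots,k_n$ and put $r=\lceil\sum_i1/k_i\rceil$. Let $E(m)$ be the maximum number of coarse equilibria of a simple descending system on the complete loopless graph, when $|Y_i|\le m$ and the fibres of $q_i$ have size at most $k_i$. Then $E(m)=O(m^{n-r})$.*

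*If $V$ has an admissible partition into $r$ blocks, then $E(m)=\Theta(m^{n-r})$. This holds whenever every $k_i$ is a power of two.*

*Proof.* By (4), the average of $|\operatorname{Sat}(x)|$ above any coarse equilibrium is at least $\sum_i1/k_i$. So some state above it solves a face with $|U|=r$. By simplicity, different coarse equilibria give different faces. There are at most $\binom nr(m\max_ik_i)^{n-r}$ such faces.

Now let $m\ge2$ and take an admissible partition into $r$ blocks. In a block $K$ with $|K|\ge2$, every $k_i$ is at least two. The zero-sum words of $\mathbb Z_{m-1}^K$, each with the one-block partition, form a packing on $K$. Apply Proposition 3.4 to each such block, and use a constant mechanism on each singleton block. The product has at least $(m-1)^{n-r}$ coarse equilibria.

For powers of two, list the numbers $1/k_i$ in nonincreasing order. The sum preceding each term is a multiple of that term, so the partial sums never skip an integer. Cutting the list at the integers gives the required partition. □

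In particular, if coordinate $i$ may conceal $b_i\in\{0,1,2,\dots\}$ bits, the exponent is $n-\lceil\sum_i2^{-b_i}\rceil$.

## 6 Limits of the count and open cases

**One fine equilibrium is not enough.** The bounds use uniqueness under interventions. To see this, take $n\ge3$ and $k=2$, and define $F$ as in Lemma 3.3 with different hidden equations. Above $y=0$, set every hidden variable to zero. Above every other zero-sum word, use $h_1=h_2$ and $h_2=h_1+1$, with the remaining hidden variables zero. The fine system has one equilibrium. The coarse system has $m^{n-1}$, while a simple system allows only $O(m^{\lfloor n/2\rfloor})$.

**The matching formula needs pair merges.** The triangle has matching number one, but $E_3(m,3)=m^2$. We do not determine the exponent for general graphs with $k\ge3$, or for general directed graphs with $k=2$. Theorem 5.1 also does not give a sharp leading constant.

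**The order of limits matters.** Theorem 3.1(ii) fixes $n$ and $k$ before $m$ grows. For Boolean coarse coordinates and pair merges, Proposition 4.2 gives only $\sqrt2\le\gamma(2,2)\le\sqrt3$.

Two questions seem the most accessible. What is $\gamma(2,2)$? And does the exponent in Proposition 5.2 remain correct without the admissible partition? A test case is $(k_i)=(2,3,3,5,5,5,5)$. Its reciprocal sum is $59/30$, but an admissible partition needs three blocks, so our arguments place the exponent between four and five.

**Status.** No argument relies on computation. Apart from elementary facts, the results used without proof are the hypergraph theorem quoted in Section 3.4 and the Tutte–Berge formula. The proofs have not been externally reviewed.
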